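\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[authoryear]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}

\begin{document}
\title{Multiple Changepoint Estimation in Gaussian Graphical Models from Blocks Too Short to Learn the Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how often a high-dimensional Gaussian graphical model may change before its changepoints can no longer be found. Suppose that the changes are global, meaning that the squared Frobenius norm of each jump is proportional to the dimension $p$. For $T$ observations and unknown graphs of maximum degree $d$, we show that the shortest block length permitting exact recovery of all changepoints is of order $d\log(1+d^{-1}\log T)$. For bounded degree this is $\log\log T$, a length at which only a vanishing fraction of the changing edges can be identified. If instead $s$ covariance entries move by at least $\theta$, with $s$ not too far below $p$, we determine the threshold up to a bounded number of observations. The upper bounds are attained in polynomial time.
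\end{abstract}

\section{Introduction}

\subsection{Motivation}

\citet{GR} study independent observations
\begin{equation}\label{eq:model}
X^{(t)}\sim\mathcal N_p(0,\Sigma^{(t)}),\qquad t=1,\ldots,T,
\end{equation}
whose covariance is constant on blocks of time. The graph in each block is the off-diagonal support of the precision matrix. They are interested in changes that affect the whole network at once, and they estimate graphs and changepoints together with the Group-Fused Graphical Lasso (GFGL). Their discussion argues that a change shared by most data-streams should become easier to find as streams are added. Their guarantees, however, require blocks which lengthen with $p$, and which are long enough to estimate each covariance matrix.

This raises a question. \emph{When changes are global, how short may the blocks be?} In particular, can the sparsity of a graph help to locate a change when there are too few observations to learn that graph?

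To make the question precise, write $\Delta^{(t)}=\Sigma^{(t)}-\Sigma^{(t+1)}$ and let $\cT=\{t<T:\Delta^{(t)}\ne0\}$ be the set of changepoints. Its size is unknown. For a class of distributions (\ref{eq:model}), the \emph{critical block length} $n_*$ is the least $n$ such that some estimator has $P(\hat\cT=\cT)\ge1/2$ for every member of the class whose blocks all have length at least $n$.

\subsection{Literature Review}

Let $\eta$ be the smallest Frobenius norm of a jump. The high-dimensional theorem of \citet{GR} assumes that the number of changepoints is estimated correctly, and needs $n\eta^2\gtrsim p^2\log p$ to localise them within a block length. The dynamic programming method of \citet[Theorem 3.9]{LWR} needs $n\eta^2\gg p^2\log(p\vee T)$. As discussed there, \citet{BS} replace $p^2$ by the number of non-zero precision entries. These results also cover small jumps. For global ones, where $\eta^2\asymp p$, they ask for blocks longer than $p\log p$ in general, and longer than $d\log(p\vee T)$ for degree $d$. With jumps measured in operator norm, the condition of \citet{WYR} is also linear in $p$.

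Three lines of work suggest that much less should suffice. Firstly, Frobenius-norm tests \citep{LC,CM} can detect a single global difference between covariances from a sample whose size is unrelated to $p$. They make no use of sparsity.

Secondly, \citet{PCV} solve the detection problem for multiple changes in the mean of $P$ independent Gaussian coordinates. A change in $s$ coordinates needs energy of order $s\log(1+s^{-1}\sqrt{P\log(T/n)})+\log(T/n)$; see \citet{LGS} for a single change. Formally setting $P=p^2$ and $s\asymp p$ produces an iterated logarithm, and this is the closest precedent for our rates. Their theorem does not apply here, as the $p^2$ products $X_iX_j$ are functions of only $p$ variables and have an unknown joint law.

Thirdly, \citet{KN} and \citet{EH} test for a hidden correlated matching between two Gaussian databases, against a known null. They show that detection is easier than recovery. One of our lower bounds adapts their second-moment expansion over cycles, which they in turn credit to \citet{WXY}.

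\subsection{Paper Contribution}

We determine the critical block length in two settings. For global jumps between graphs of degree at most $d$, Theorem \ref{thm:degree} gives
\[
n_*\asymp d\log\Big(1+\frac{\log T}{d}\Big),
\]
uniformly in $d$. For jumps in which at least $s$ entries move by at least $\theta$, with $s$ not too far below $p$, Theorem \ref{thm:sharp} gives
\[
n_*=\frac{\log\log T+2\log(p/s)}{-2\log(1-\theta^2/4)}+O(1).
\]
The theorem also follows $n_*$ as the changes become local. To our knowledge, neither threshold was previously known. The covariances on both sides of each change are unknown, and no incoherence condition is imposed. Proposition \ref{prop:edges} shows that at bounded degree the changing edges cannot be identified from blocks of this length.

\subsection{Notation}

We write $S^{(t)}=X^{(t)}(X^{(t)})^\top$, $\langle A,B\rangle=\tr(A^\top B)$, and $A\circ B$ for the entrywise product. The norms $\|\cdot\|_F$, $\|\cdot\|_{\op}$, $\|\cdot\|_*$ and $\|\cdot\|_1$ are the Frobenius, operator, nuclear and entrywise $\ell_1$ norms. The Euclidean norm is $|\cdot|$, and $(m)_j=m(m-1)\cdots(m-j+1)$. Positive constants $c,C$ may change between lines, and depend only on the quantities declared fixed.

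\section{Estimator Formulation and Computation}

\subsection{The Reweighted Scan}

Let
\[
\ell_r(x,y)=\frac1{\sqrt{1-r^2}}\exp\Big\{-\frac{r^2x^2-2rxy+r^2y^2}{2(1-r^2)}\Big\}
\]
be the likelihood ratio of a standard normal pair with correlation $r$ against an independent pair. Let $\phi$ be a known bound on the eigenvalues of all $\Sigma^{(t)}$.

\begin{definition}[Reweighted scan]\label{def:scan}
Choose integers $h,w\ge1$ and numbers $r\in(0,1)$, $q\ge2$. For each $t$ with $h+w<t<T-h-w$, form
\begin{align*}
\hat\Delta&=\frac1h\sum_{u=1}^h\big(S^{(t-u)}-S^{(t+1+u)}\big),\\
L_{ij}&=\frac14\sum_{e,e'=\pm1}\ \prod_{u=h+1}^{h+w}\ell_{er}\big(X_i^{(t-u)},X_j^{(t-u)}\big)\,\ell_{e'r}\big(X_i^{(t+1+u)},X_j^{(t+1+u)}\big),\\
W_{ij}&=\min\{L_{ij},p^{1/8}\},\qquad A=W\circ\hat\Delta .
\end{align*}
Obtain $A^\flat$ from $A$ by setting to zero every eigenvalue of modulus greater than $\|A\|_F/\sqrt q$. Include $t$ in $\hat\cT$ if
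\begin{equation}\label{eq:test}
\langle A^\flat,S^{(t)}-S^{(t+1)}\rangle>5\phi\sqrt q\,\|A\|_F .
\end{equation}
\end{definition}

\subsection{Comparison with Alternative Estimators}

GFGL uses sparsity by selecting edges. The scan selects none, and instead weights every pair by the evidence that it is correlated. Truncated likelihood ratios are familiar from sparse mixture detection \citep{Ing}. Learning a projection from separate observations is a device used by \citet{WS} and \citet{WYR}. Here the projection is applied to just two consecutive observations, so that times near a changepoint are no more likely to be flagged than the bound in Proposition \ref{prop:test}(i) allows.

The cost is $O(T\{p^3+(h+w)p^2\})$. For our tunings, this is the order of one sweep of the algorithm that \citet{GR} give for GFGL.

\subsection{A Condition for Exact Detection}

\begin{proposition}\label{prop:test}
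Let $A$ be any symmetric matrix independent of $(X^{(t)},X^{(t+1)})$. Conditionally on $A$:
\begin{enumerate}
\item[(i)] if $t\notin\cT$, then (\ref{eq:test}) holds with probability at most $e^{-q}$;
\item[(ii)] if $\langle A,\Delta^{(t)}\rangle>11\phi\sqrt q\,\|A\|_F$, then (\ref{eq:test}) holds with probability at least $1-e^{-q}$.
\end{enumerate}
\end{proposition}

The proof is in Appendix \ref{app:test}. Part (i) holds for every tuning. One may therefore take the union of the estimates from up to $T$ tunings, at the price of adding $\log T$ to $q$.

\section{Theoretical Properties}

\subsection{Exact Changepoint Recovery}

\begin{assumption}[Bounded eigenvalues]\label{ass:eig}
For a fixed $\phi\ge2$ and all $t$, we have $0\prec\Sigma^{(t)}\preceq\phi I$ and $\max_i\Sigma^{(t)}_{ii}\le1$.
\end{assumption}

The bound on the variances fixes the unit of measurement. Assumption \ref{ass:eig} implies $\|\Delta^{(t)}\|_{\op}\le\phi$, and hence $\|\Delta^{(t)}\|_F^2\le\phi^2p$. We call a jump global if it has this maximal order.

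\begin{assumption}[Global jumps between graphs of degree $d$]\label{ass:global}
For all $t$, $\Sigma^{(t)}\succeq\phi^{-1}I$ and each row of $(\Sigma^{(t)})^{-1}$ has at most $d$ non-zero off-diagonal entries. For all $t\in\cT$, $\|\Delta^{(t)}\|_F^2\ge\gamma p$.
\end{assumption}

\begin{theorem}[Critical block length for global changes]\label{thm:degree}
Fix $\phi\ge2$, $\gamma\in(0,1/10]$ and $\zeta>0$. For all sufficiently large $T$, all $p\ge T^\zeta$ and all $d\ge1$, the class given by Assumptions \ref{ass:eig} and \ref{ass:global} has
\[
c\,d\log\Big(1+\frac{\log T}d\Big)\le n_*\le C\,d\log\Big(1+\frac{\log T}d\Big).
\]
The upper bound is attained by the reweighted scan, and needs only $p\ge(\log T)^C$.
\end{theorem}

To obtain an exact constant, we describe jumps through their entries. No sparsity or lower eigenvalue bound is then required.

\begin{assumption}[Entrywise jumps]\label{ass:entry}
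For all $t\in\cT$, at least $s$ pairs $i\le j$ satisfy $|\Delta^{(t)}_{ij}|\ge\theta$.
\end{assumption}

\begin{theorem}[Sharp threshold, and the passage to local changes]\label{thm:sharp}
Fix $\phi\ge2$ and $\theta\in(0,2)$, and set
\[
J=-2\log(1-\theta^2/4),\qquad\Lambda=\frac{p^2\log T}{s^2}.
\]
Let $T$ be sufficiently large, $1\le s\le p/4$ and $\log\Lambda\le\sqrt T$. For the class given by Assumptions \ref{ass:eig} and \ref{ass:entry}:
\begin{enumerate}
\item[(a)] if $\Lambda\le p^{c}$, then $|n_*-J^{-1}\log\Lambda|\le C$;
\item[(b)] if $s\ge C\log T$, then $J^{-1}\log\Lambda-C\le n_*\le C\log\Lambda$;
\item[(c)] if $s\le c\log T$, then $n_*>\sqrt T$.
\end{enumerate}
The upper bounds are attained in polynomial time. The lower bounds hold even for graphs of degree one.
\end{theorem}

\begin{proof}
The upper bounds in both theorems follow by verifying Proposition \ref{prop:test}(ii), see Appendix \ref{app:upper}. The lower bounds use hidden matchings and hidden Hadamard blocks, see Appendix \ref{app:lower}.
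\end{proof}

The level $1/2$ in the definition of $n_*$ is immaterial. At each upper bound our estimator fails with probability at most $4/T$. Below each lower bound, the worst-case probability of success of any estimator is at most $\exp(-cT^{1/4})$. In case (a) the failure is not a matter of one time-step: for $n\le J^{-1}\log\Lambda-C$, the same bound applies to estimating $\cT$ within Hausdorff distance less than $n/2$. Adding a bounded number of observations to each block thus takes us from errors of the order of a block to no errors at all.

\subsection{Failure of Graph Recovery}

\begin{proposition}\label{prop:edges}
Let $n\le T/4$, $p>134$ and $1\le s\le p/4$. Consider any rule which sees the data and the true set $\cT$, and lists at most $p$ pairs of nodes. There is a distribution satisfying Assumptions \ref{ass:eig} and \ref{ass:entry}, with degree one and blocks of length at least $n$, under which the list contains on average at most a fraction
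\[
\frac{1+nJ/2}{\log(p/134)}
\]
of the edges that change at the first changepoint. For $\theta=1$ and $s=\lfloor p/4\rfloor$, this distribution also satisfies Assumption \ref{ass:global} with $d=1$ and $\gamma=1/10$.
\end{proposition}

The proof is in Appendix \ref{app:edges}. For bounded degree and $p\ge T^\zeta$, the fraction at the critical block length is $O(\log\log T/\log T)$.

\section{Discussion}

\subsection{A note on the role of sparsity}

Taking $d=p$ in Theorem \ref{thm:degree} gives $n_*\asymp\log T$ for unrestricted graphs, against $\log\log T$ for bounded degree. Sparsity therefore brings an exponential gain, even though the sparse graph cannot be found. The gain disappears once $d$ is of order $\log T$.

Theorem \ref{thm:sharp} quantifies the contrast drawn by \citet{GR} between graph-wide and local changes. Suppose $\log p\asymp\log T$. The critical length has order $\log\log T$ when $s\asymp p$, has order $\log T$ when $s=p^\beta$ with $0<\beta<1$, and exceeds $\sqrt T$ when $s$ is bounded.

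\subsection{The effect of increasing dimensionality}

Adding data-streams helps, but the benefit saturates. Take $s=\lfloor p/4\rfloor$, hold $n\ge3$ and $T\ge4n$ fixed, and let $p$ be large. Apply Proposition \ref{prop:general} below with $h=1$, $w=n-2$ and $q=ce^{Jn}$, together with (\ref{eq:bits}) and Lemma \ref{lem:match}. The minimax probability that $\hat\cT\ne\cT$ then lies between
\[
\tfrac14\exp(-Ce^{Jn})\qquad\text{and}\qquad4T\exp(-ce^{Jn}).
\]
It is doubly exponentially small in the block length, but does not vanish as $p\to\infty$.

Our numerical constants are large and have not been optimised. We also leave open the leading constant in Theorem \ref{thm:sharp}(b) outside the range of part (a).

\appendix

\section{Proof of Proposition \ref{prop:test}}\label{app:test}

For a standard normal $z$ and $\lambda<1/2$,
\begin{equation}\label{eq:mgf}
\log\E e^{\lambda(z^2-1)}=-\lambda-\tfrac12\log(1-2\lambda)\le\frac{\lambda^2}{1-2\max(\lambda,0)}.
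\end{equation}
Diagonalisation and Chernoff's bound give the following standard consequence \citep[cf.][]{LM}. Let $Z_l$ be independent centred Gaussian vectors with covariances at most $\phi I$, let $M_l$ be symmetric, and put $Q=\sum_lZ_l^\top M_lZ_l$. Each of $\pm(Q-\E Q)$ exceeds
\begin{equation}\label{eq:quad}
2\phi\Big(x\sum_l\|M_l\|_F^2\Big)^{1/2}+2\phi x\max_l\|M_l\|_{\op}
\end{equation}
with probability at most $e^{-x}$.

Condition on $A$, and write $F=\|A\|_F$. We have $\|A^\flat\|_F\le F$ and $\|A^\flat\|_{\op}\le F/\sqrt q$. For the statistic in (\ref{eq:test}) and $x=q$, the quantity (\ref{eq:quad}) is at most $(2\sqrt2+2)\phi\sqrt qF\le5\phi\sqrt qF$. The mean of the statistic is $\langle A^\flat,\Delta^{(t)}\rangle$, which proves (i).

Each removed eigenvalue $\lambda$ satisfies $|\lambda|\le\lambda^2\sqrt q/F$, so $\|A-A^\flat\|_*\le\sqrt qF$. As $\|\Delta^{(t)}\|_{\op}\le\phi$, the mean in case (ii) exceeds $10\phi\sqrt qF$. The lower tail bound now proves (ii).\hfill$\square$

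\section{Proof of the Upper Bounds}\label{app:upper}

\subsection{A general bound for the reweighted scan}

\begin{proposition}\label{prop:general}
Fix $\phi\ge2$ and $r_0<1$. There are $c_0\in(0,1/20]$ and $p_0$ such that the following holds for $p\ge p_0$ and $r\le r_0$. Suppose that Assumption \ref{ass:eig} holds, that all blocks are longer than $h+w$, and that every jump $\Delta$ satisfies
\[
\sum_{i,j}\Delta_{ij}^2\,\mathbf 1\{|\Delta_{ij}|\ge2r\}\ge E>0 .
\]
Put $\sigma=(1-r^2)^{-w}$. If
\begin{equation}\label{eq:conditions}
\max\{h,w,q,\sigma^2,p/E\}\le p^{c_0}\qquad\text{and}\qquad h\sigma^2(E/p)^2\ge(500\phi)^2q,
\end{equation}
then $P(\hat\cT\ne\cT)\le4Te^{-q}$.
\end{proposition}

In the next two subsections we work under these hypotheses, at a fixed $t\in\cT$, and write $\Delta=\Delta^{(t)}$. All observations used at $t$ lie in the two adjacent blocks.

\subsection{Moments of the weights}

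\begin{lemma}\label{lem:weights}
Let $a=\Sigma^{(t)}_{ij}$ and $b=\Sigma^{(t+1)}_{ij}$, where $i=j$ is allowed. For $c_0$ small and $p_0$ large:
\begin{enumerate}
\item[(i)] if $\max(|a|,|b|)\le p^{-1/4}$, then $\E W_{ij}^2\le2\sigma^2$;
\item[(ii)] if $|a-b|\ge2r$, then $\E W_{ij}\ge\sigma^2/8$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\ell_r(y)=(1-r^2)^{-1/2}\exp(-y^\top By/2)$ for $y\in\mathbb R^2$, and let $y\sim\mathcal N(0,\Gamma)$, where
\[
B=\frac1{1-r^2}\begin{pmatrix}r^2&-r\\-r&r^2\end{pmatrix},\qquad\Gamma=\begin{pmatrix}v&a\\a&v'\end{pmatrix},\qquad v,v'\le1.
\]
The eigenvalues of $B$ are $-r/(1+r)$ and $r/(1-r)$, and $\Gamma\preceq2I$. For $u>0$, at most one eigenvalue of $I+u\Gamma^{1/2}B\Gamma^{1/2}$ is below one. Hence $\E\ell_r^u=(1-r^2)^{-u/2}\det(I+u\Gamma B)^{-1/2}$ whenever the determinant is positive, as it always is for $u=1$. Expanding,
\begin{align}
\E\ell_r&=\{(1-ra)^2-r^2(1-v)(1-v')\}^{-1/2}\ge(1-ra)^{-1},\label{eq:first}\\
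\E\ell_r^2&=\frac1{1-r^2}\Big\{1+\frac{2r^2(v+v'-2vv')-4ra+4r^2a^2}{1-r^2}\Big\}^{-1/2}.\label{eq:second}
\end{align}
For $\ell_{-r}$, replace $a$ by $-a$.

(i) Note that $v+v'-2vv'\ge0$. Each of the four products in $L_{ij}$ has $2w$ independent factors. By (\ref{eq:second}), its second moment is at most $\sigma^2\{1-4p^{-1/4}/(1-r_0^2)\}^{-w}\le2\sigma^2$, since $w\le p^{1/20}$. The same bound holds for their average.

(ii) Let $L$ be the product whose signs $e,e'$ agree with those of $a,b$. Since $|a|+|b|\ge2r$, (\ref{eq:first}) and the arithmetic--geometric mean inequality give
\[
\E L\ge\{(1-r|a|)(1-r|b|)\}^{-w}\ge(1-r^2)^{-2w}=\sigma^2 .
\]
As $W_{ij}\ge\frac14\min(L,p^{1/8})$, it suffices to show that $\E\min(L,p^{1/8})\ge\sigma^2/2$.

In law, $\log L=\mu_0+\sum_{k=1}^{4w}\lambda_k(z_k^2-1)$, with independent standard normals $z_k$ and $-r/(1-r)\le\lambda_k\le r/(1+r)$. Let $\epsilon=(1-r_0)/4$, so that $1-2(1+\epsilon)\lambda_k\ge\epsilon$. Using $wr^2\le\log\sigma$ and (\ref{eq:mgf}),
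\[
V:=\mathrm{Var}(\log L)\le C\log\sigma,\qquad\log\E L^{1+\epsilon}\le(1+\epsilon)\mu_0+C\log\sigma .
\]
If $\mu_0\ge2\log\sigma+2\sqrt V$, then Chebyshev's inequality gives $P(L\ge\sigma^2)\ge3/4$. This is enough, because $\sigma^2\le p^{1/8}$. Otherwise $\E L^{1+\epsilon}\le C\sigma^C\le p^{\epsilon/8}/2$ for small $c_0$ and large $p$. In that case
\[
\E\min(L,p^{1/8})\ge\E L-p^{-\epsilon/8}\,\E L^{1+\epsilon}\ge\sigma^2-\tfrac12\ge\sigma^2/2 .\qedhere
\]
\end{proof}

\subsection{Proof of Proposition \ref{prop:general}}

\emph{Expectations.} The matrices $W$ and $\hat\Delta$ are independent, and $\E\hat\Delta=\Delta$. Thus
\[
\mu:=\E\{\langle A,\Delta\rangle\mid W\}=\sum_{i,j}W_{ij}\Delta_{ij}^2 .
\]
All terms are non-negative, so Lemma \ref{lem:weights}(ii) gives $\E\mu\ge E\sigma^2/8$.

Since $\mathrm{Var}(X_iX_j)\le2$, we have $\E\hat\Delta_{ij}^2\le\Delta_{ij}^2+4/h$. Each covariance has squared Frobenius norm at most $\phi^2p$, so at most $2\phi^2p^{3/2}$ entries violate the hypothesis of Lemma \ref{lem:weights}(i). Using $W_{ij}^2\le p^{1/4}$ for these,
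\[
\E\|A\|_F^2\le\phi^2p^{5/4}+\frac4h\big(2p^2\sigma^2+2\phi^2p^{7/4}\big)\le\frac{9p^2\sigma^2}h .
\]

\emph{Fluctuations.} Let $Y_i\in\mathbb R^{2(h+w)}$ collect the observations of node $i$ that enter $A$, and let $R=1+\max_i|Y_i|$. Each $Y_i$ has covariance at most $I$. Gaussian concentration and a union bound give
\[
\|R\|_{L^{3q}}\le C(h+w+q+\log p)^{1/2}\le Cp^{1/40}.
\]
The entries $W_{ij}$ and $A_{ij}$ are locally Lipschitz functions of $(Y_i,Y_j)$ alone. We have $|\nabla\log L_{ij}|\le CR$, $|\hat\Delta_{ij}|\le R^2$ and $|\nabla\hat\Delta_{ij}|\le2R$. A perturbation in direction $\xi=(\xi_1,\ldots,\xi_p)$ therefore changes $W_{ij}$ and $A_{ij}$ at rate at most $Cp^{1/8}R^3(|\xi_i|+|\xi_j|)$. Moreover,
\[
\sum_{i,j}(|\xi_i|+|\xi_j|)^2\le4p|\xi|^2,\qquad\sum_{i,j}\Delta_{ij}^2(|\xi_i|+|\xi_j|)\le2\phi^2\sqrt p\,|\xi|,
\]
where the second bound uses $\sum_j\Delta_{ij}^2\le\phi^2$. So both $f=\|A\|_F$ and $f=\mu$ satisfy $|\nabla f|\le Cp^{5/8}R^3$ almost everywhere.

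For a locally Lipschitz function of a Gaussian vector with covariance at most $\phi I$, the Maurey--Pisier inequality \citep[Theorem 2.2]{Pis} gives $\|f-\E f\|_{L^q}\le C\sqrt{\phi q}\,\|\,|\nabla f|\,\|_{L^q}$ for $q\ge2$. Here this is at most $Cp^{5/8+1/10}$. By Markov's inequality, each $f$ is within $p^{3/4}$ of its mean, except with probability $e^{-q}$.

Finally, apply (\ref{eq:quad}) conditionally on $W$, with $M_l=\pm(W\circ\Delta)/h$. Since $\|W\circ\Delta\|_F\le\phi p^{5/8}$, we obtain $\langle A,\Delta\rangle\ge\mu-p^{3/4}$, except with probability $e^{-q}$.

\emph{Conclusion.} Both $E\sigma^2$ and $p\sigma/\sqrt h$ are at least $p^{19/20}$. With probability at least $1-3e^{-q}$, therefore,
\[
\langle A,\Delta\rangle\ge E\sigma^2/10,\qquad\|A\|_F\le4p\sigma/\sqrt h .
\]
By (\ref{eq:conditions}), the hypothesis of Proposition \ref{prop:test}(ii) then holds. Use part (i) at all other times, and take a union bound.\hfill$\square$

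\subsection{Upper bound in Theorem \ref{thm:degree}}

Let $\Theta,\Theta'$ be the precision matrices before and after a jump $\Delta$. Then $\Theta'-\Theta=\Theta\Delta\Theta'$ is supported on a set $\mathcal M$ of at most $3dp$ entries, and
\[
\phi^{-2}\|\Delta\|_F^2\le\tr(\Delta\Theta\Delta\Theta')=\langle\Delta_{\mathcal M},\Theta'-\Theta\rangle\le\phi^2\|\Delta_{\mathcal M}\|_F\|\Delta\|_F .
\]
Hence $\|\Delta_{\mathcal M}\|_F^2\ge\gamma_1p$, where $\gamma_1=\gamma\phi^{-8}$. Choose $r^2=\gamma_1/(24d)$. The entries in $\mathcal M$ of modulus below $2r$ contribute at most $\gamma_1p/2$, so we may take $E=\gamma_1p/2$ and $r_0=1/2$.

Set $q=2\log T$ and $h=w=\lceil C_1d\log(1+q/d)\rceil$, with $C_1\ge12/\gamma_1$. Then $\sigma^2\ge e^{2wr^2}\ge1+q/d$, and so
\[
h\sigma^2\ge C_1(d+q)\log(1+q/d)\ge C_1q .
\]
This gives the second condition in (\ref{eq:conditions}) for large $C_1$. Also $w\le C_1q+1$ and $\sigma^2\le e^{4wr^2}\le e(1+q)^{C_1}$, so the first condition holds when $p\ge(\log T)^C$. Blocks of length $2w+1$ therefore suffice.\hfill$\square$

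\subsection{Upper bounds in Theorem \ref{thm:sharp}}

Again let $q=2\log T$. For (a), take $r=r_0=\theta/2$, $h=1$ and $E=s\theta^2$, so that $\sigma^2=e^{Jw}$. The second condition in (\ref{eq:conditions}) holds for
\[
w=\big\lceil J^{-1}\log\{2(500\phi)^2\theta^{-4}\Lambda\}\big\rceil .
\]
All of $w,q,\sigma^2,p/E$ are at most $C\Lambda$. The first condition therefore holds if $\Lambda\le p^{c_0/2}$; note that $p$ is then large, because $\Lambda\ge16\log T$. Thus $n_*\le w+2$.

For (b), we may now assume $\Lambda>p^{c_0/2}$, and it suffices to show $n_*\le C\log p$. A row of a jump $\Delta$ has at most $\phi^2/\theta^2$ entries of modulus at least $\theta$. Greedy selection therefore finds $k=\lceil s\theta^2/(2\phi^2)\rceil$ disjoint pairs $\{i,j\}$, with $i=j$ allowed, on which $|\Delta_{ij}|\ge\theta$.

Let $\mathcal A$ be the set of symmetric matrices equal to $\pm1$ on $k$ disjoint pairs and zero elsewhere. Its members have $\|A\|_{\op}=1$ and $\|A\|_F^2\le2k$, and $|\mathcal A|\le(2p^2)^k$. In (\ref{eq:test}), use the $A\in\mathcal A$ maximising $\langle A,\hat\Delta\rangle$. Finding it is a maximum-weight matching problem of given cardinality, once each diagonal pair is represented by a pendant edge.

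Apply (\ref{eq:quad}) with $x=q+k\log(2p^2)$. At a changepoint, with probability at least $1-e^{-q}$,
\[
\max_{A'\in\mathcal A}|\langle A',\hat\Delta-\Delta\rangle|\le4\phi\sqrt{kx/h}+2\phi x/h\le\theta k/4,
\]
provided $k\ge q$, $h=\lceil C\log p\rceil$, and the blocks are longer than $h$. On this event $\langle A,\Delta\rangle\ge\theta k/2$, which exceeds $11\phi\sqrt{2qk}$ when $s\ge C\log T$. Proposition \ref{prop:test} and a union bound complete the proof.\hfill$\square$

\section{Proof of the Lower Bounds}\label{app:lower}

\subsection{Proof overview}

Each prior below divides time into $M$ independent stretches and an uninformative remainder. Every stretch has one of two laws, chosen by an independent fair bit, and $\cT$ determines all the bits. Two laws $P,Q$ satisfy $\int\min(dP,dQ)\ge\frac12e^{-\KL(P\|Q)}$ \citep[Lemma 2.6]{Tsy}. If the divergence in each stretch is at most $\kappa$, then by independence any estimator has
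\begin{equation}\label{eq:bits}
P(\text{all bits are correct})\le\big(1-\tfrac14e^{-\kappa}\big)^M .
\end{equation}
We will arrange $\kappa\le\frac14\log T$ and $M\ge c\sqrt T$, so that (\ref{eq:bits}) is at most $\exp(-cT^{1/4})$. We repeatedly use $\KL(P\|Q)\le\log\E_Q(dP/dQ)^2$.

\subsection{Lower bounds in Theorem \ref{thm:sharp}}\label{app:match}

Let $r=\theta/2$ and $m=\lfloor p/4\rfloor\ge p/7$. Designate $m$ left nodes and $m$ right nodes. Under $Q$, we see $2n$ standard normal observations of these nodes. Under $P$, we first draw a uniform matching $\pi$ with $s$ edges between left and right. Matched nodes have correlation $r$ in the first $n$ observations and $-r$ in the last $n$. Variances are one, and all other correlations are zero.

\begin{lemma}\label{lem:match}
We have $\log\E_Q(dP/dQ)^2\le(s/m)^2e^{Jn}/(1-r^2)$.
\end{lemma}

\begin{proof}
With $z$ standard normal, Gaussian integration gives
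\[
\E\ell_r(x,z)=1,\qquad\E\ell_r(x,z)\ell_{r'}(z,y)=\ell_{rr'}(x,y),\qquad\E\ell_r(z,z)=(1-r)^{-1}.
\]
The union of two independent matchings $\pi,\pi'$ consists of paths and even cycles, where a shared edge counts as a cycle of length two. In the $Q$-expectation of the product of their likelihood ratios, a path contributes the factor one. A cycle of length $2k$ contributes $1+b_k$, where $b_k=(1-r^{2k})^{-2n}-1$. By convexity of $x\mapsto(1-x)^{-2n}-1$,
\[
b_k\le r^{2k-2}b_1\le r^{2k-2}e^{Jn}.
\]

Fix $\pi$, and expand the product of these factors as a sum over families of disjoint cycles. Consider families with $j_k$ cycles of length $2k$, and let $j=\sum_kkj_k\le s$. There are $(s)_j/\prod_k(k^{j_k}j_k!)$ possible families. Each requires $\pi'$ to contain $j$ given disjoint edges, an event of probability $(s)_j/(m)_j^2$. Since $(s)_j/(m)_j\le(s/m)^j$,
\[
\E_Q(dP/dQ)^2\le\sum_{(j_k)}\prod_k\frac{\{(s/m)^{2k}b_k/k\}^{j_k}}{j_k!}=\exp\Big\{\sum_{k\ge1}(s/m)^{2k}\frac{b_k}k\Big\}.
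\]
Summing the bounds on $b_k$ gives the result.
\end{proof}

Take $M=\lfloor T/(2n)\rfloor-1$ stretches of length $2n$, each with law $P$ or $Q$ on the designated nodes. The remaining times form stretch $M+1$, in which those nodes are standard normal. Among the other nodes, fix $s$ disjoint pairs and give them correlation $(-1)^kr$ throughout stretch $k$. These nodes carry no information about the bits, but they make every boundary between stretches satisfy Assumption \ref{ass:entry}. The midpoint of a stretch is a changepoint exactly when its law is $P$, and it then satisfies Assumption \ref{ass:entry} too. All graphs have degree one, and all eigenvalues lie in $[1-r,1+r]$.

By Lemma \ref{lem:match}, $\kappa\le\frac14\log T$ whenever $e^{Jn}\le(1-r^2)\Lambda/196$. For such $n$ we have $n\le\sqrt T/J$, so $M\ge c\sqrt T$. Any estimate within Hausdorff distance less than $n/2$ of $\cT$ determines every bit. Thus (\ref{eq:bits}) proves the lower bounds in (a) and (b).

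For (c), take $n=\lfloor\sqrt T\rfloor$ and $M=\lfloor T/(2n+1)\rfloor$ stretches of length $2n+1$. Fix $s$ disjoint pairs. Give them correlation $r$ for the first $n$ or $n+1$ times of each stretch, according to its bit, and $-r$ at all other times. The two laws differ in one observation, so $\kappa=2r^2s/(1-r^2)$. This is at most $\frac14\log T$ when $s\le c\log T$.\hfill$\square$

\subsection{Proof of Proposition \ref{prop:edges}}\label{app:edges}

Use the matching prior above, conditioned on the first stretch having law $P$. The edges that change at the first changepoint are those of its matching $\pi$. Neither $\cT$ nor the other data carry information about $\pi$, so we condition on them. Let $N$ count the listed pairs that belong to $\pi$.

If the stretch were drawn from $Q$, independently of $\pi$, then for $\lambda>0$ we would have
\[
\E e^{\lambda N}\le\sum_{j=0}^se^{\lambda j}\,\E\binom Nj\le\sum_{j=0}^s\frac{(e^\lambda p)^j}{j!}\frac{(s)_j}{(m)_j^2}\le\exp\Big(\frac{e^{\lambda+1}ps}{m^2}\Big),
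\]
using $(m)_j\ge(m/e)^j$. The divergence of the true joint law of $\pi$ and the stretch from this product law is $-ns\log(1-r^2)=nsJ/2$. Choose $e^\lambda=m^2/(ep)\ge p/134$. The Donsker--Varadhan inequality gives $\lambda\E N\le nsJ/2+s$ under the true law. Some distribution in the support of the prior does at least as badly as this average.

For $\theta=1$ and $s=m$, the eigenvalues lie in $[1/2,3/2]$ and every jump has $\|\Delta\|_F^2\ge2m\ge p/10$.\hfill$\square$

\subsection{Lower bound in Theorem \ref{thm:degree}}

Here each jump must be spread over order $dp$ entries, while the precision matrix stays sparse and well conditioned. Let $d$ be a power of two and $m$ a multiple of $2d$. Order $m$ left nodes and $m$ right nodes independently and uniformly at random. Cut the orderings into groups $\cR_1,\ldots,\cR_{m/d}$ and $\cC_1,\ldots,\cC_{m/d}$ of size $d$, and call each $\cR_i\cup\cC_i$ a \emph{cell}.

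Let $O_i$ be a $d\times d$ orthogonal Hadamard matrix, with entries $\pm d^{-1/2}$, whose rows and columns have been multiplied by independent random signs. Define the $m\times m$ matrix $U$ by $U[\cR_i,\cC_i]=O_i$ for $i\le m/(2d)$, and zero elsewhere. Put
\[
\Sigma_U=\begin{pmatrix}I&U/2\\U^\top/2&I\end{pmatrix}.
\]
This matrix has unit diagonal, eigenvalues in $[1/2,3/2]$, and $\|\Sigma_U-I\|_F^2=m/4$. On a cell that is used, its inverse is $\frac43\big(\begin{smallmatrix}I&-O_i/2\\-O_i^\top/2&I\end{smallmatrix}\big)$, so the graph has degree $d$. Let $P_N$ be the law of $N$ observations sharing one random $\Sigma_U$, and $Q_N$ the law of $N$ standard normal observations.

\begin{lemma}\label{lem:hadamard}
If $m$ exceeds an absolute constant and $d\le N\le(\log m)/80$, then
\[
k_N:=\KL(P_N\|Q_N)\le6N^2e^{12N/d}+1 .
\]
\end{lemma}

The proof is in the next subsection. By the chain rule,
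\[
k_{N+1}-k_N=\KL(P_{N+1}\|P_N\otimes Q_1)=\E\KL\big(\mathrm{Law}(X^{(N+1)}\mid X^{(1)},\ldots,X^{(N)})\,\big\|\,Q_1\big).
\]
These increments are non-decreasing in $N$, by exchangeability and the convexity of the divergence. For $d\le n\le(\log m)/160$, it follows that
\begin{equation}\label{eq:increment}
\KL(P_{n+1}\|P_n\otimes Q_1)\le k_{2n}/n\le25ne^{24n/d}\le25de^{25n/d}.
\end{equation}

Fix $c_1\le e^{-25}/100$ so small that $(c_1/25)\log\{1/(100c_1)\}\le\zeta/200$. Suppose first that $d$ is a power of two with $d\le c_1\log T$. Let $m$ be the largest multiple of $2d$ not exceeding $p/2$, so that $m\ge0.4p$ for large $T$. Any remaining nodes are independent standard normals. Set
\[
n=\Big\lfloor\frac d{25}\log\frac{\log T}{100d}\Big\rfloor .
\]
Then $d\le n\le(\zeta/200)\log T\le(\log m)/160$, and (\ref{eq:increment}) is at most $\frac14\log T$.

Take $M=\lfloor T/(2n+1)\rfloor$ stretches of length $2n+1$. In each, draw a fresh $U$ and use $\Sigma_U$ for the first $n$ or $n+1$ times, according to the bit. Use the identity at all other times. Assumptions \ref{ass:eig} and \ref{ass:global} hold, since $m/4\ge p/10$. The two laws of a stretch are $P_{n+1}\otimes Q_n$ and $P_n\otimes Q_{n+1}$, whose divergence is (\ref{eq:increment}). By (\ref{eq:bits}),
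\[
n_*>n\ge f(d)/100,\qquad\text{where }f(y)=y\log(1+y^{-1}\log T).
\]

For general $d$, apply this to the largest power of two $d'\le\min(d,c_1\log T)$. The function $f$ is increasing and concave, with $f(0+)=0$ and $f\le\log T$. Also $f(c_1\log T)\ge c_1\log T$. Hence $f(d')\ge c_1f(d)/2$, as required.\hfill$\square$

\subsection{Proof of Lemma \ref{lem:hadamard}}

Let $U'$ be an independent copy of $U$. For one observation, the $Q_1$-expectation of the product of the two likelihood ratios is the Gaussian integral
\[
\det\{I-(\Sigma_U-I)(\Sigma_{U'}-I)\}^{-1/2}=\det(I-\tfrac14U^\top U')^{-1}.
\]
Therefore $k_N\le\log\E\det(I-\frac14U^\top U')^{-N}$.

Condition on $U'$ and its cells, and reveal the triples $(\cR_i,\cC_i,O_i)$ one at a time. Let $U_{<i}$ contain the first $i-1$ blocks of $U$, and set
\[
G_i=\tfrac14U'\big(I-\tfrac14U_{<i}^\top U'\big)^{-1},\qquad g_i=G_i[\cR_i,\cC_i].
\]
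The matrix $G_i$ is known before step $i$, and $\|G_i\|_{\op}\le1/3$. By Sylvester's determinant identity,
\[
-\log\det(I-\tfrac14U^\top U')=\sum_{i\le m/(2d)}F_i,\qquad F_i=-\log\det(I-O_i^\top g_i).
\]
Let $Z_i$ count the rows of $G_i$ containing an entry of modulus greater than $d^{-1/2}$, and put $\beta=2N$. Note that $d\le\beta$, $d\le\log m$ and $e^{2\beta}\le m^{1/20}$.

\subsubsection*{Step 1: adding one block}

We claim that
\begin{equation}\label{eq:oneblock}
\psi_i:=\log\E(e^{\beta F_i}\mid\text{past})\le\frac{6\beta^2d}me^{6\beta/d}+(1+Z_i)m^{-1.8}.
\end{equation}
Condition on the past and drop the index $i$. At least $m/2$ nodes remain on each side. Any given $a$ rows and $b$ columns are therefore all selected with probability at most $(2d/m)^{a+b}$. As $\|G\|_F^2\le m/9$, this gives $\E\|g\|_F^2\le d^2/m$.

Let $\omega=\tr(O^\top g)$. The random signs give $\E(\omega\mid g)=0$ and $\E(\omega^2\mid g)=\|g\|_F^2/d$. From the series $F=\sum_{l\ge1}\tr\{(O^\top g)^l\}/l$ and $\|g\|_{\op}\le1/3$,
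\[
|F-\omega|\le\|g\|_F^2,\qquad|F|\le\tfrac32\|g\|_* .
\]
Call an entry \emph{large} if its modulus exceeds $d^{-3}$. Each row and column of $G$ has at most $d^6$ large entries. Let $\mathcal E$ be the event that $g$ has at most one large entry, and none of modulus greater than $d^{-1/2}$.

On $\mathcal E$ we have $\|g\|_1\le2d^{-1/2}$. Hence $|\omega|\le2/d$, $\|g\|_F^2\le4/d$ and $|F|\le6/d$, and also $F^2\le2\omega^2+8\|g\|_F^2/d$. Using $e^x\le1+x+x^2e^{|x|}/2$,
\[
\E\{(e^{\beta F}-1)\mathbf 1_{\mathcal E}\}\le\frac{\beta d^2}m+\frac{5\beta^2d}me^{6\beta/d}\le\frac{6\beta^2d}me^{6\beta/d}.
\]

Let $\nu$ be the greatest number of large entries of $g$ lying in distinct rows and columns. Off $\mathcal E$ we have $\nu\ge1$. By K\H{o}nig's theorem, $\nu$ rows and columns in total cover all the large entries. Each of these has norm at most $1/3$, and the uncovered entries have $\ell_1$ norm at most $1/d$. Thus $\|g\|_*\le\nu/3+1$, and $|F|\le2\nu$ off $\mathcal E$.

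A union bound gives $P(\nu\ge j)\le\{md^6(2d/m)^2\}^j$. If $\mathcal E$ fails and $\nu=1$, then $g$ contains either two large entries in one row or column, or an entry of modulus greater than $d^{-1/2}$. In $G$ there are at most $2md^{12}$ such pairs, and at most $Z_id$ such entries. Consequently
\[
\E(e^{\beta F}\mathbf 1_{\mathcal E^c})\le e^{2\beta}\,\frac{16d^{15}+4d^3Z_i}{m^2}+\sum_{j\ge2}\Big(\frac{4d^8e^{2\beta}}m\Big)^j\le(1+Z_i)m^{-1.8}
\]
for large $m$. This proves (\ref{eq:oneblock}).

\subsubsection*{Step 2: bounding $Z_i$}

Form a bipartite multigraph whose vertices are all the cells of $U$ and of $U'$, used or not. Each of the $2m$ nodes is an edge, joining the two cells that contain it. This multigraph is $2d$-regular. Let $\rho=\log_2d$. Call a left node $x$ \emph{good} if the edges on walks of length at most $2\rho+1$ from its $U'$-cell form a tree, where a double edge counts as a cycle. Let $Z$ count the left nodes that are not good.

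Expand $G_i=\sum_{l\ge0}4^{-l-1}U'(U_{<i}^\top U')^l$. The $(x,y)$ entry of $U'(U_{<i}^\top U')^l$ is a sum over sequences $x,y_0,x_1,\ldots,x_l,y_l=y$ of alternately left and right nodes. In a non-zero term, consecutive nodes share a cell, alternately of $U'$ and of $U$. So $y_0,x_1,\ldots,y_l$ is a non-backtracking walk from the $U'$-cell of $x$. Each term has modulus at most $d^{-1/2}$.

In a rooted tree, a non-backtracking walk from the root is determined by its last edge. If $x$ is good, at most one term with $l\le\rho$ therefore contributes, and
\[
|(G_i)_{xy}|\le\tfrac14d^{-1/2}+\sum_{l>\rho}4^{-l-1}\le d^{-1/2}.
\]
Hence $Z_i\le Z$ for every $i$.

Each neighbourhood above has at most $V=(2d)^{2\rho+3}$ edges and at most $V$ vertices. Since $d\le\log m$, we have $V=m^{o(1)}$. Explore such a neighbourhood by exposing the two random orderings one assignment at a time. Each exposure reaches a cell already seen with probability at most $dV/(m-V)$. It follows that $\E Z\le2dV^2$.

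A transposition in either ordering alters two edges. It can change the status of $x$ only if the $U'$-cell of $x$ is within distance $2\rho+1$ of one of their endpoints, before or after the transposition. It therefore changes $Z$ by at most $8dV$. The martingale that exposes the orderings has $2m$ increments, each bounded by $8dV$, so Azuma's inequality gives
\[
P(Z>\E Z+y)\le\exp\{-y^2/(4m(8dV)^2)\}.
\]
Thus $P(Z>m^{0.7})\le\exp(-m^{0.3})$ for large $m$. As $Z\le m$,
\begin{equation}\label{eq:Z}
\E\exp\{(1+Z)m^{-0.8}\}\le\exp(2m^{-0.1})+\exp(2m^{0.2}-m^{0.3})\le3 .
\end{equation}

\subsubsection*{Step 3: summary}

Summing (\ref{eq:oneblock}) over $i\le m/(2d)$ gives $\sum_i\psi_i\le3\beta^2e^{6\beta/d}+(1+Z)m^{-0.8}$. By the definition of $\psi_i$, we have $\E\exp\sum_i(\beta F_i-\psi_i)=1$. The Cauchy--Schwarz inequality and (\ref{eq:Z}) now yield
\[
\E\exp\Big(N\sum_iF_i\Big)\le\Big(\E\exp\sum_i\psi_i\Big)^{1/2}\le\sqrt3\exp\big(6N^2e^{12N/d}\big).
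\]
This holds for every $U'$, and the lemma follows.\hfill$\square$

\end{document}
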